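# Sample-driven optimal stopping: Explicit optimal thresholds and a phase transition at $p=1/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sample-driven optimal stopping with adversarial values, a decision maker who can only compare items sees each item in advance with probability $p$. She must then choose one of the others as they arrive in random order. Correa, Cristi, Epstein and Soto expressed the optimal competitive ratio $\alpha(p)$, in the limit of many items, as an infinite-dimensional max–min problem. They solved it for $p\le 1/e$, bracketed it numerically for larger $p$, and proved $\alpha^*p\le\alpha(p)\le\alpha^*$, where $\alpha^*\approx0.745$ is the i.i.d. prophet constant.

We solve the problem for every $p\in(1/e,1)$. An explicit recursion produces optimal time thresholds one after another, and a terminal condition on its single parameter determines $\alpha(p)$. The solution changes form at $p=1/2$. Below $1/2$, finitely many thresholds suffice, and some worst-case instance has finitely many nonzero values. From $1/2$ on, no such instance is worst-case, and our algorithm selects each rank with limiting probability exactly $\alpha(p)$ times that of the offline optimum. We also obtain the sharp rate $\alpha(p)=\alpha^*-c(1-p)+O((1-p)^2)$, with an explicit constant $c\approx0.0620$.

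## 1. Introduction

The secretary problem and the i.i.d. prophet inequality make opposite assumptions about what a decision maker (DM) knows. In the first she knows nothing about the values and can secure a fraction $1/e$ of the best one. In the second she knows their distribution, and the optimal fraction is $\alpha^*\approx0.745$ [4, 6, 8]. Access to past data leads from one model to the other. Correa et al. [2, 3] and Rubinstein et al. [11] studied i.i.d. values with additional samples, while Kaplan et al. [7] studied adversarial values of which a random part is revealed beforehand.

The closest work to ours is that of Correa, Cristi, Epstein and Soto [1] on the $p$-sample-driven optimal stopping problem ($p$-DOS). They showed that it suffices to consider time thresholds $t_1\le t_2\le\cdots$, where an item of current rank $i$ is accepted from time $t_i$ on. The optimal ratio $\alpha(p)$ is then a supremum over infinitely many thresholds of an infimum over infinitely many instances. They evaluated it for $p\le1/e$. For larger $p$ they solved truncated programs, obtaining for instance $0.671\le\alpha(1/2)\le0.672$ and $0.730\le\alpha(0.9)\le0.744$. They also equalized a lower estimate of the algorithm's performance, which gave explicit thresholds with guarantee at least $\alpha^*p$. To our knowledge, no explicit optimal solution was known for any $p>1/e$.

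### Our results and overview of the paper

After recalling the limit program in Section 2, we give a recursion for the thresholds in Section 3. Its only parameter is a target ratio $a$. Theorem 1 shows that the outcome of the recursion decides whether $a\le\alpha(p)$, and that its thresholds are optimal when $a=\alpha(p)$. For $p\ge1/2$, $\alpha(p)$ is simply the largest target for which the thresholds stay below $1$.

Making all adversarial constraints tight is a familiar idea [1, 4], and one-parameter recursions for prophet constants go back to Hill and Kertz [6]. Our starting point is that the *exact* constraints become triangular after taking second differences, so no lower estimate is needed.

The main difficulty is optimality, which we prove in Section 4. We use the dynamic programming equation of Mucci [10] and Gianini and Samuels [5] in reverse, solving for values against which our thresholds are a best response. We then have to show that these values are monotone.

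In Section 5 we determine the rate at which $\alpha(p)$ approaches $\alpha^*$. The bound $\alpha^*(1-p)$ on the loss from [1] becomes the exact leading term $c(1-p)$, which is about twelve times smaller. The constant $c$ equals $1-\alpha^*$ times the constant that Li [9] found for the $1/n$ term of the finite-horizon i.i.d. ratio.

As in [1], algorithms see only relative ranks, and optimality refers to the limit of many items. Our upper bounds make no claim about algorithms that observe numerical values.

## 2. Preliminaries

### 2.1. $p$-DOS with adversarial values

An adversary fixes values $Y_1\ge\dots\ge Y_N\ge0$. Each item gets an independent uniform arrival time in $[0,1]$, and the items arriving before time $p$ form the sample. The DM observes relative ranks and may irrevocably accept one later item as it arrives. Her expected reward is compared with the expected maximum outside the sample. We write $\alpha(p)$ for the limit of the optimal worst-case ratio as $N\to\infty$.

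Put $\varepsilon=1-p$. The best item outside the sample has rank $j$ with probability $\varepsilon p^{j-1}$.

### 2.2. The limit program

Call $q:[p,1]\times\mathbb N\to[0,\infty)$ *feasible* if
$$tq(t,\ell)+\int_p^t\sum_{r\ge1}q(\tau,r)\,d\tau\le1\qquad\text{for all }t,\ell.\tag{1}$$
Define
$$P_j(q)=\sum_{\ell\le j}\int_p^1q(t,\ell)\binom{j-1}{\ell-1}t^\ell(1-t)^{j-\ell}dt,\qquad F_k(q)=\sum_{j\le k}P_j(q).$$
Note that $\sum_jP_j(q)=\int_p^1\sum_\ell q(t,\ell)\,dt\le1$.

For thresholds $p=t_1\le t_2\le\dots\le1$, write
$$T_i=t_1\cdots t_i,\qquad s_i=1-t_i,\qquad \Delta_i=t_{i+1}-t_i.$$
On $[t_i,t_{i+1})$ let $i(t)=i$ and $S(t)=T_i/t^i$, and put $q(t,\ell)=S(t)/t$ for $\ell\le i$. Set $q=0$ elsewhere. This $q$ is feasible because $S(p)=1$ and $S'=-iS/t$. When $P_j$ and $F_k$ have no argument, they refer to this $q$.

We use three results from [1].

* **(A)** $\alpha(p)=\sup_q\inf_{k\ge1}F_k(q)/(1-p^k)$, where $q$ ranges over feasible functions.
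* **(B)** For thresholds tending to $1$, the threshold algorithm selects rank $j$ with probability tending to $P_j$ as $N\to\infty$. Its competitive ratio is at least $\inf_kF_k/(1-p^k)$ for every $N$.
* **(C)** The function $\alpha$ is nondecreasing, $\alpha(p)\le\alpha^*$, and $\alpha(p)=1/(e(1-p))$ for $p\le1/e$.

By (C), $\alpha(p)\in[9/16,3/4]$ for $p>1/e$. A nonzero, nonnegative, nonincreasing sequence $Y$ is a *worst-case instance* if
$$\sup_q\sum_jY_jP_j(q)=\alpha(p)\sum_jY_j\,\varepsilon p^{j-1}.$$

## 3. The optimal thresholds

### 3.1. The recursion

For a threshold algorithm, $P_j=\int S(\tau)\,\mathbb P(\mathrm{Bin}(j-1,\tau)<i(\tau))\,d\tau$. One more trial lowers the probability in the integrand by $\tau\,\mathbb P(\mathrm{Bin}(j-1,\tau)=i(\tau)-1)$. Hence
$$P_j-P_{j+1}=\sum_{i\le j}T_i\binom{j-1}{i-1}\int_{t_i}^{t_{i+1}}(1-\tau)^{j-i}d\tau.\tag{2}$$
The right side involves only $t_1,\dots,t_{j+1}$ and is affine in $t_{j+1}$. We aim for $P_j=a\varepsilon p^{j-1}$, so we equate it to $a\varepsilon^2p^{j-1}$.

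Fix $p\in(1/e,1)$ and $a\in[9/16,3/4]$. Start from $t_1=p$. Given $t_1,\dots,t_j$, compute
$$\delta_j=\frac1{T_j}\left[a\varepsilon^2p^{j-1}-\frac1j\sum_{i<j}\binom j{i-1}T_i\left(s_i^{\,j-i+1}-s_{i+1}^{\,j-i+1}\right)\right].\tag{3}$$
If $0<\delta_j<s_j$, set $t_{j+1}=t_j+\delta_j$ and continue. Otherwise halt, put $K=j$, and set all later thresholds to $1$. We say that the recursion *stalls* if $\delta_K\le0$ and *overshoots* if $\delta_K\ge s_K$. If it never halts, put $K=\infty$. Finally, let
$$\eta(a)=P_1-a\varepsilon=\sum_{i\ge1}\int_{t_i}^{t_{i+1}}\frac{T_i}{\tau^i}\,d\tau-a\varepsilon .$$

**Theorem 1.** *Let $p\in(1/e,1)$ and $a\in[9/16,3/4]$. Then $a\le\alpha(p)$ if and only if $\eta(a)\ge0$, and in that case $P_j\ge a(1-p)p^{j-1}$ for every $j$. In particular, the thresholds obtained from $a=\alpha(p)$ are optimal. Moreover:*

*(i) If $p<1/2$, the recursion always halts, and $\alpha(p)$ is the unique zero of $\eta$ in $[9/16,3/4]$. For $a=\alpha(p)$ there is a worst-case instance with $Y_{K+1}=0$.*

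*(ii) If $p\ge1/2$, the recursion runs forever if and only if $a\le\alpha(p)$. For $a=\alpha(p)$ we have $t_j\uparrow1$ and*
$$P_j=\alpha(p)(1-p)p^{j-1}\qquad\text{for all }j\ge1.$$
*No instance with finitely many nonzero values is worst-case.*

For example, $p=1/2$ and $a=0.671$ give $(t_2,t_3,t_4)\approx(0.8355,\,0.9029,\,0.9413)$. Numerical optimization in [1] gave $(0.836,\,0.903,\,0.941)$.

### 3.2. Bounds on the thresholds

We analyze the recursion through the residuals
$$M_\ell(t)=a\varepsilon^2(t-\varepsilon)^{\ell-1}-\sum_{i\le\ell}T_i\binom{\ell-1}{i-1}\int_{t_i\wedge t}^{t_{i+1}\wedge t}(t-\tau)^{\ell-i}d\tau.\tag{4}$$
With $M_0=0$, they satisfy
$$M_\ell'=(\ell-1)M_{\ell-1}-T_\ell\mathbf 1_{(t_\ell,t_{\ell+1})},\qquad M_\ell(1)=a\varepsilon^2p^{\ell-1}-(P_\ell-P_{\ell+1}).\tag{5}$$
For $j\le K$, equations (2) and (3) give $M_j(1)=T_j(\delta_j-\Delta_j)$. Induction in (5) then yields
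$$M_j(t)=T_j\bigl(t_j+\delta_j-t\wedge t_{j+1}\bigr)\qquad(t\ge t_j).\tag{6}$$
In particular, $M_j(t_j)=T_j\delta_j$, and $M_j$ vanishes on $[t_{j+1},1]$ when $j<K$.

Let $\bar p=\max(p,\varepsilon)$. If $K\ge2$, then $t_2=p+a\varepsilon^2/p\ge\frac{25}{16}p+\frac9{16p}-\frac98$. Applying AM–GM to each of these two expressions gives
$$t_2\ge\tfrac32\varepsilon,\qquad t_2\ge\tfrac34.\tag{7}$$

Still assuming $K\ge2$, put $\bar a=a$ if $p\ge1/2$, and $\bar a=t_2/\varepsilon-1$ otherwise. We claim that $\bar a\le3/4$, which needs checking only for $p<1/2$. If $\varepsilon\ge4/7$, it follows from $t_2<1$. Otherwise $\beta=\varepsilon/p$ lies in $[1,4/3]$, and $t_2/\varepsilon\le1/\beta+3\beta/4\le7/4$.

**Lemma 2.** *Let $2\le j\le K$ with $\delta_j>0$. Put $n=j-1$, $v=\varepsilon/t_j$ and $\Phi=1+nv+\frac13(1-v)^{-n}$. Then:*

*(a) $\delta_j/t_j\le\frac43\bar a\,v^2/\Phi\le v^2/\Phi$.*

*(b) $t_j-\bar p\ge\bar a\varepsilon\,(1-(1-v)^n)$.*

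*(c) If the recursion overshoots, or if $K=\infty$ and $t_i\to1$, then $t_j^{-n}-1\le3n\varepsilon(1-v)^n$.*

*Proof.* For $p<1/2$ the residuals can be negative, so we first construct a nonnegative majorant. Work on $[\varepsilon,\bar t)$, where $\bar t=t_K$ if the recursion stalls and $\bar t=\sup_it_i$ otherwise. On this interval,
$$M_\ell'=(\ell-1)M_{\ell-1}\ \ (t<t_\ell),\qquad M_\ell(t)=M_\ell(t_\ell)\Bigl(1-\frac{t-t_\ell}{\delta_\ell}\Bigr)_+\ \ (t>t_\ell).\tag{8}$$

Let $M_1^+=M_1$. For $\ell\ge2$, define $M_\ell^+$ by the rules (8), starting from $M_\ell^+(\varepsilon)=0$. These rules preserve order, and $M_\ell(\varepsilon)\le0$ for $\ell\ge2$. Thus $M_\ell^+\ge\max(M_\ell,0)$, and $M^+=M$ if $p\ge1/2$. Also, $M^+$ satisfies the differential equation in (5) with $T_\ell$ replaced by a constant $k_\ell\ge T_\ell$. Here $k_1=T_1$, and $k_\ell=M_\ell^+(t_\ell)/\delta_\ell$ for $\ell\ge2$ with $t_\ell<\bar t$.

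Let $m=M_1(\varepsilon)/\varepsilon^2=\bar aS(\bar p)$, and write $M_\ell^+(t)=m\varepsilon^2(t-\varepsilon)^{\ell-1}f_\ell(t)$. Then
$$0\le f_1\le f_2\le\dots\le1.$$
The upper bound follows by induction from $(M_\ell^+)'\le(\ell-1)M_{\ell-1}^+$. For monotonicity, let $G_\ell=M_{\ell+1}^+-(t-\varepsilon)M_\ell^+$. This function vanishes at $\varepsilon$, satisfies $G_\ell'\ge(\ell-1)G_{\ell-1}$ before $t_{\ell+1}$, and equals $M_{\ell+1}^+$ afterwards. Hence $G_\ell\ge0$ by induction.

With $v=\varepsilon/t$ and $\pi_\ell=v(1-v)^{\ell-1}$, define
$$Q=\sum_\ell t^{-\ell}M_\ell^+=m\varepsilon\sum_\ell\pi_\ell f_\ell,\qquad L=\sum_\ell\ell\,t^{-\ell-1}M_\ell^+=mv\sum_\ell\ell\pi_\ell f_\ell.\tag{9}$$
Both series converge geometrically, and their derivatives telescope. For $t>\bar p$ and $i=i(t)$ we get
$$Q'=-k_it^{-i}\le-S,\qquad L'=-ik_it^{-i-1}\le S'.$$
Since $Q(\bar p)=m\varepsilon$ and $L(\bar p)=m$, we have on $[\bar p,\bar t)$
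$$-Q'\ge S\ge L+m(1/\bar a-1),\quad\text{with equalities if }p\ge1/2.\tag{10}$$

At $t=t_j$ we have $f_\ell=0$ for $\ell<j$. Therefore
$$Q\le m\varepsilon(1-v)^n,\qquad L\ge mf_j(1-v)^n(1+nv),\qquad \frac{S\delta_j}{t_j}=\frac{M_j(t_j)}{t_j^{j+1}}\le mf_jv^2(1-v)^n.$$
Using (10) and $f_j\le1$,
$$\frac{\delta_j}{t_j}\le\frac{\bar av^2}{\bar a(1+nv)+(1-\bar a)(1-v)^{-n}}.$$
The denominator decreases in $\bar a$, so it is at least $\frac34\Phi$. This proves (a).

If $p\ge1/2$, then $t_j-p\ge\int_p^{t_j}S=Q(p)-Q(t_j)$. If $p<1/2$, then $t_j-\varepsilon\ge t_2-\varepsilon=\bar a\varepsilon$. Either way (b) follows.

For (c), the function $\tau^jS(\tau)$ is nonincreasing on $[t_j,1)$, and $S\ge m/3$ by (10). Thus $S(\tau)\ge m\tau^{-j}/3$ there. Now integrate and use $\int_{t_j}^1S\le Q(t_j)$. ∎

The next lemma follows from Lemma 2 by elementary estimates, given in Appendix A. For $t>\bar p$, let
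$$H(t)=\Bigl(\frac1{t-\varepsilon}+\frac1{t-\bar p}\Bigr)^{-1}.$$

**Lemma 3.** *Let $2\le j\le K$ with $\delta_j>0$. Then:*

*(a) $(j-1)\delta_j\le H(t_j)$.*

*(b) $\delta_j/t_j\le1/8$ if $j=2$, and $\delta_j/t_j\le1/(j^2+j-1)$ if $j\ge3$.*

*(c) Under the hypothesis of Lemma 2(c), $js_j\le3/4$.*

### 3.3. A three-term inequality

The following inequality controls both the signs of the residuals and the ratio of consecutive increments.

**Lemma 4.** *Let $2\le j\le K+1$ with $\delta_{j-1}>0$. At $t=t_j$, for every $\ell\ge j$,*
$$M_{\ell+1}-(2t-\varepsilon-\bar p)M_\ell+(t-\varepsilon)(t-\bar p)M_{\ell-1}\le0.\tag{11}$$
*Consequently, for $2\le j<K$,*
$$t_{j+1}\delta_{j+1}\le\bigl(2t_j-1+j\Delta_j/2\bigr)\Delta_j.\tag{12}$$

*Proof.* Let $g(x)=x^{\ell-2}(t-\varepsilon-x)(t-\bar p-x)$. Since $g(t-\varepsilon)=0$, definition (4) shows that the left side of (11) equals
$$-\sum_{i<j}\frac{T_i}{(i-1)!}\int_{t_i}^{t_{i+1}}g^{(i-1)}(t-\tau)\,d\tau.$$
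We show that every integrand is nonnegative. For $i=1$ this holds because $(\tau-\varepsilon)(\tau-\bar p)\ge0$ for $\tau\ge p$.

For $i\ge2$, put $k=\ell-i\ge1$ and $x=t-\tau$. Leibniz's rule gives three terms, the last of which is nonnegative. Hence
$$g^{(i-1)}(x)\ge\frac{(\ell-2)!}{(k-1)!}\,x^{k-1}(\tau-\varepsilon)(\tau-\bar p)\Bigl(1-\frac{(i-1)x}{kH(\tau)}\Bigr).$$
Since $0\le H'\le1$, Lemma 3(a) gives $H(t_{r+1})\le H(t_r)+\Delta_r\le\frac r{r-1}H(t_r)$ for $2\le r<j$. Thus $H(t_r)/(r-1)$ is nonincreasing in $r$, and it bounds $\Delta_r$. It follows that
$$x\le t_j-t_i\le\frac{(j-i)H(t_i)}{i-1}\le\frac{kH(\tau)}{i-1},$$
which proves (11).

For (12), take $\ell=j$. As $M_{j-1}(t_j)=0$ and $\varepsilon+\bar p\ge1$, we get $M_{j+1}(t_j)\le(2t_j-1)T_j\Delta_j$. By (5) and (6), $T_{j+1}\delta_{j+1}=M_{j+1}(t_j)+jT_j\Delta_j^2/2$. ∎

### 3.4. The guarantee of the recursion

**Lemma 5.** *If $\eta\ge0$, then $P_k\ge a\varepsilon p^{k-1}$ for all $k$, and $\alpha(p)\ge a+\eta$. Moreover:*

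*(a) If $p\ge1/2$, then either $K=\infty$ and $P_k=a\varepsilon p^{k-1}$ for all $k$, or the recursion overshoots and $\eta<0$.*

*(b) If $p<1/2$, then $K<\infty$, and $\eta>0$ whenever the recursion stalls.*

*Proof.* By (5) and $P_k\to0$,
$$P_k-a\varepsilon p^{k-1}=\eta+\sum_{\ell<k}M_\ell(1)=-\sum_{\ell\ge k}M_\ell(1).\tag{13}$$
Recall that $M_\ell(1)=0$ for $\ell<K$. This settles the case $K=\infty$.

Let $p\ge1/2$. Then $M_1(\varepsilon)>0$ and $M_\ell(\varepsilon)=0$ for $\ell\ge2$. By induction from (8), $M_\ell$ is nonnegative after $\varepsilon$ and positive on $(\varepsilon,t_\ell]$. So the recursion cannot stall. If it overshoots, then every $M_\ell(1)$ is nonnegative and $M_{K+1}(1)>0$, whence $\eta<0$.

Let $p<1/2$. For large $\ell$,
$$M_\ell(1)\le a\varepsilon^2p^{\ell-1}-p\int_p^{t_2}(1-\tau)^{\ell-1}d\tau<0,$$
because $1-p>p$. Thus $K<\infty$. Since $\bar p=\varepsilon$, inequality (11) says that $M_\ell(t_j)/(t_j-\varepsilon)^\ell$ is concave in $\ell\ge j-1$.

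If the recursion stalls, apply this with $j=K$. From $M_{K-1}(t_K)=0\ge M_K(t_K)$ we get $M_\ell(t_K)\le0$ for all $\ell$. By (5), all $M_\ell(1)$ are nonpositive and $M_K(1)<0$. Equation (13) gives $\eta>0$ and the bounds on $P_k$.

If it overshoots, take $j=K+1$. Since $M_K(1)\ge0$, the sequence $M_\ell(1)$ is nonnegative up to some index and negative afterwards. When $\eta\ge0$, one of the last two expressions in (13) is therefore a sum of nonnegative terms.

Finally, if $\eta\ge0$, the bounds on $P_k$ give $F_k\ge a(1-p^k)+\eta$ for every $k$. Now apply (A). ∎

## 4. The worst-case values

We now construct values for which the thresholds are a best response.

**Lemma 6.** *Suppose the recursion overshoots and $\eta\le0$. There is a nonzero sequence $Y_1\ge\dots\ge Y_K\ge0=Y_{K+1}=\cdots$ such that $\sum_jY_jP_j(q)\le\sum_jY_jP_j$ for every feasible $q$.*

*Proof.* **Step 1: choice of $Y$.** For real $Y_1,\dots,Y_K$, with $Y_k=0$ for $k>K$, put $w_k=Y_k-Y_{k+1}$ and
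$$R_\ell(t)=\sum_{j\ge\ell}Y_j\binom{j-1}{\ell-1}t^\ell(1-t)^{j-\ell}=\sum_kw_k\,\mathbb P(\mathrm{Bin}(k,t)\ge\ell),$$
$$W_j(t)=\sum_{k\ge j}w_k\binom kj(1-t)^{k-j}.$$
These functions satisfy
$$R_j-R_{j+1}=t^jW_j,\qquad R_j'=jt^{j-1}W_j,\qquad W_j'=-(j+1)W_{j+1},\qquad W_j(1)=w_j.$$
The continuation value of our algorithm is
$$V(t)=\frac1{S(t)}\int_t^1\frac{S(\tau)}\tau\sum_{\ell\le i(\tau)}R_\ell(\tau)\,d\tau.$$
Thus $V(1)=0$ and $V(p)=\sum_jY_jP_j$. With $Z=-V'$ and $U_\ell=R_\ell-V$, differentiation gives
$$tZ=\sum_{\ell\le i(t)}U_\ell.\tag{14}$$

Impose the conditions $U_\ell(t_\ell)=0$ for $2\le\ell\le K$. For $\ell>K$ they hold automatically. These are $K-1$ homogeneous linear equations in $K$ unknowns, so they have a nonzero solution $Y$. They make $Z$ continuous, and we choose the sign of $Y$ so that $Z(1)\ge0$.

If $K=1$, we may take $Y_1=1$ and go to Step 4. Otherwise we must show that all $w_k$ are nonnegative.

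**Step 2: estimates on one interval.** Let $2\le j\le K$. Suppose that $w_k\ge0$ for $k>j$ and that $Z(t_{j+1})\ge0$. On $[t_j,t_{j+1}]$ put $z=Z/t^j$ and $h=-U_{j+1}/t^j$.

Differentiating (14) and using $\sum_{\ell\le j}tR_\ell'=tZ-jU_{j+1}$ gives $z'=jh/t^2$. Also $U_j/t^j=W_j-h$, and this function has derivative $z+jh/t=(tz)'$. Since $U_j(t_j)=0$,
$$W_j-h=tz-t_jz(t_j).\tag{15}$$

Write $X_j=W_j(t_j)$ and $x_j=W_j(t_{j+1})$. Then $h(t_j)=X_j$ and $h(t_{j+1})=0$. Differentiating (15) once gives $h'(t_{j+1})\le-z(t_{j+1})\le0$. Differentiating twice gives $(t^jh')'=t^jW_j''\ge0$. Hence $h'\le0$ and $h''=W_j''-jh'/t\ge0$. By convexity,
$$(t_{j+1}-t)\,z(t_{j+1})\le h(t)\le(t_{j+1}-t)\,X_j/\Delta_j.$$
In particular, $z$ is nondecreasing.

Let $d_j=\Delta_j/t_j$ and $\theta=z(t_{j+1})-z(t_j)=\int_{t_j}^{t_{j+1}}jh/t^2\,dt$. By (15),
$$x_j=\Delta_jz(t_{j+1})+t_j\theta=\Delta_jz(t_j)+t_{j+1}\theta.$$
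Moreover,
$$\frac{d_j^2}{2(1+d_j)}\le\int_{t_j}^{t_{j+1}}\frac{t_{j+1}-t}{t^2}\,dt=d_j-\ln(1+d_j)\le\frac{d_j^2}{2+d_j}.$$
With $\gamma_j=jd_j(1+d_j)/(2+d_j)$, the two bounds on $h$ now give
$$x_j\ge\frac{\Delta_jZ(t_{j+1})}{t_{j+1}^{\,j+1}}\Bigl(t_{j+1}+\frac{j\Delta_j}2\Bigr),\tag{16}$$
$$x_j-\gamma_jX_j\le\frac{\Delta_jZ(t_j)}{t_j^{\,j}}.\tag{17}$$

Since $\Delta_j\le\delta_j$ and $\Delta_j\le d_j/(1+d_j)$, Lemma 3(b) yields
$$\Delta_2\le\frac19,\quad\gamma_2\le\frac9{68};\qquad\Delta_j\le\frac1{j(j+1)},\quad\gamma_j\le\frac1{2j+1}\quad(j\ge3).\tag{18}$$
For the last bound, put $J=j(j+1)$. Then $\gamma_j\le jJ/((J-1)(2J-1))$, and $j(2j+1)\le2J-3$.

**Step 3: backward induction.** Let $\lambda_j=1-2/j$ and
$$E_j(t)=W_j(t)-(\lambda_{j+1}-t_{j+1}+t)\,W_{j+1}(t).$$
We prove the following for $j=K,K-1,\dots,2$:

> $(I_j)$: $w_k\ge0$ for $k\ge j$; $\;Z\ge0$ on $[t_{j+1},1]$; and $E_j\ge0$ on $[p,t_{j+1}]$.

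For $j=K$, inequality (16) gives $w_K=x_K\ge0$. Since $W_{K+1}=0$, statement $(I_K)$ follows.

Assume $(I_j)$. As $E_j\ge0$, the function $(\lambda_{j+1}-t_{j+1}+t)^{j+1}W_j(t)$ is nondecreasing on $[t_j,t_{j+1}]$. Together with (17), this gives
$$\mu_jX_j\le x_j-\gamma_jX_j\le\frac{\Delta_jZ(t_j)}{t_j^{\,j}},\qquad\mu_j:=\Bigl(1-\frac{\Delta_j}{\lambda_{j+1}}\Bigr)^{j+1}-\gamma_j.\tag{19}$$
By (18),
$$\mu_2\ge\left(\tfrac23\right)^3-\tfrac9{68}>0.16,\qquad\mu_3\ge\left(\tfrac56\right)^4-\tfrac17>\lambda_3,\qquad\mu_4\ge\left(\tfrac{11}{12}\right)^5-\tfrac19>\lambda_4.$$
For $j\ge5$, Bernoulli's inequality gives $\mu_j\ge1-\frac{j+1}{j(j-1)}-\frac1{2j}\ge\lambda_j$. In all cases $Z(t_j)\ge0$, and hence $Z\ge0$ on $[t_j,1]$.

Now let $j\ge3$ and put $u=(j-1)\Delta_{j-1}/2$. By Lemma 3(c),
$$t_j(t_j+u)-(2t_{j-1}-1+u)=s_j^2+2\Delta_{j-1}-us_j\ge0.$$
So (12) gives $\Delta_j\le(t_j+u)\Delta_{j-1}$. Step 2 now applies at index $j-1$, and (16) shows that $\Delta_jZ(t_j)/t_j^{\,j}\le x_{j-1}$. From (19) we obtain
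$$X_j\le x_{j-1}/\lambda_j,\qquad x_j\le(1+\gamma_j/\lambda_j)\,x_{j-1}.\tag{20}$$

The first inequality says that $E_{j-1}(t_j)\ge0$. Since $\Delta_j\le\lambda_{j+1}-\lambda_j$, we also have $E_{j-1}'\le-(j+1)E_j\le0$ on $[p,t_j]$. Thus $E_{j-1}\ge0$ on that interval.

It remains to check the sign of $w_{j-1}=x_{j-1}-j\int_{t_j}^1W_j$. The function $W_j$ is convex and nonincreasing, so the integral is at most $(s_j-\Delta_j/2)x_j+\Delta_jX_j/2$. By (20), $w_{j-1}\ge(1-\omega_j)x_{j-1}$, where
$$\omega_j=j\Bigl(s_j-\frac{\Delta_j}2\Bigr)\Bigl(1+\frac{\gamma_j}{\lambda_j}\Bigr)+\frac{j\Delta_j}{2\lambda_j}.$$

For $j\ge4$ we have $1/\lambda_j\le2$ and $\gamma_j/\lambda_j\le2/9$. Therefore
$$\omega_j\le\tfrac{11}9\,js_j+\tfrac7{18}\,j\Delta_j\le\tfrac{11}{12}+\tfrac7{90}<1.$$

For $j=3$, write $d=d_3\le1/11$. By (12), $t_3\Delta_3\le(2t_3-1)\Delta_2\le t_3^2\Delta_2$. Thus $d\le\Delta_2$, and (7) gives $s_3\le1/4-d$. Also $\gamma_3/\lambda_3\le5d$ and $\Delta_3\le d$. Therefore
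$$\omega_3\le\left(\tfrac34-3d\right)(1+5d)+\tfrac32d\,(2-5d)=\tfrac34+\tfrac{15}4d-\tfrac{45}2d^2\le\tfrac{29}{32}.$$
This proves $(I_{j-1})$ and completes the induction.

Finally, (14) and $U_2(t_2)=0$ give $W_1(t_2)=Z(t_2)$. By (7), (18) and (19), $X_2\le2Z(t_2)$. Hence $w_1\ge Z(t_2)-2s_2X_2\ge0$.

**Step 4: the first interval.** We claim that
$$U_1(p)=\sum_{k\le K}w_k\,(1-\varepsilon^k-F_k)\ge0.$$
If $K=1$, the sum is $p-p\ln(1/p)>0$. If $K\ge2$, then $t_2<1$ gives $a<p/\varepsilon$. By (13) and $\eta\le0$, for $k\le K$,
$$F_k\le a(1-p^k)\le\min(1,p/\varepsilon)\,(1-p^k)\le1-\varepsilon^k.$$
This proves the claim. On $[p,t_2]$ we have $U_1'=W_1+U_1/t$, so $U_1=tZ$ stays nonnegative there.

**Step 5: verification.** We now know that $Z\ge0$ on $[p,1]$ and that every $w_k$ is nonnegative. So every $U_\ell$ is nondecreasing, and (14) becomes $tZ=\sum_{\ell\ge1}(U_\ell)_+$.

Let $q$ be feasible and put $\sigma(t)=1-\int_p^t\sum_\ell q(\tau,\ell)\,d\tau$. By (1), $q\le\sigma/t$. Consequently,
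$$\sum_jY_jP_j(q)=\int_p^1\Bigl(\sum_\ell q(t,\ell)U_\ell-\sigma'V\Bigr)dt\le-\int_p^1(\sigma V)'\,dt=V(p).\qquad∎$$

*Proof of Theorem 1.* If $\eta\ge0$, Lemma 5 gives the bounds on $P_j$ and $\alpha(p)\ge a+\eta$.

Suppose instead that the recursion overshoots with $\eta\le0$, and take $Y$ from Lemma 6. By (13), $P_j=a\varepsilon p^{j-1}+\eta$ for $j\le K$. Then (A) and summation by parts give
$$\alpha(p)\sum_jY_j\varepsilon p^{j-1}\le\sup_q\sum_jY_jP_j(q)=a\sum_jY_j\varepsilon p^{j-1}+\eta\sum_jY_j.\tag{21}$$
By Lemma 5, $\eta<0$ forces an overshoot, so $\eta<0$ implies $\alpha(p)<a$. This proves the equivalence.

Let $p<1/2$. At $a=\alpha(p)$, we have just seen that $\eta$ can be neither positive nor negative. Conversely, $\eta=0$ forces an overshoot. Then Lemma 5 and (21) show that $a=\alpha(p)$ and that $Y$ is worst-case. This proves (i).

Let $p\ge1/2$. Lemma 5(a) gives the halting criterion and the formula for $P_j$. Take $a=\alpha(p)$ and suppose that $t_\infty=\lim t_j<1$. The total mass of $q$ is $a\le3/4$, so we may set $q(t,1)=1/8$ on $(t_\infty,1]$ and remain feasible. This raises every $F_k$ by at least a fixed positive amount, contradicting (A).

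Finally, let $Y$ be a nonzero instance with $Y_{k+1}=0$. Our $q$ has ratio exactly $\alpha(p)$ on $Y$. Setting $q(\cdot,\ell)=0$ for $\ell>k$ preserves the reward and leaves uniformly positive slack in (1) on $[t_{k+2},1]$. Increasing $q(\cdot,1)$ slightly on that interval increases the reward. So $Y$ is not worst-case. ∎

## 5. Limit as $p$ goes to 1

For $\chi>0$, let $\psi(\chi)$ be the unique $a\in(0,1)$ such that
$$\int_0^1\frac{dy}{1/a-1+y(1-\chi\ln y)}=1.$$
The function $\psi$ is smooth and increasing, and $\psi(1)=\alpha^*$. Put $\chi_p=(1-p)/\ln(1/p)$, which increases to $1$ as $p\to1$.

**Theorem 7.** *For every $p\in[1/2,1)$ we have $\alpha(p)\le\psi(\chi_p)<\alpha^*$. As $p\to1$,*
$$\alpha(p)=\psi(\chi_p)+O\bigl((1-p)^2\bigr)=\alpha^*-c\,(1-p)+O\bigl((1-p)^2\bigr),$$
*where*
$$c=\frac{(\alpha^*)^2(1-\alpha^*)}{2D},\qquad D=\int_0^1\frac{dy}{\bigl(1/\alpha^*-1+y(1-\ln y)\bigr)^2}.$$

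Numerically $D\approx1.1408$ (see [9]), so $c\approx0.0620$.

*Proof.* Take $a=\alpha(p)$ and use the notation of (9), where now $M^+=M$ and $m=\bar a=a$. Put
$$y=\sum_\ell\pi_\ell f_\ell,\qquad\Lambda=v\sum_\ell\ell\pi_\ell f_\ell.$$
By (10), $-\varepsilon y'=1/a-1+\Lambda$. We have $y(p)=1$ and $y(t_j)\le p^{j-1}$, and $t_j\to1$ by Theorem 1. So $y$ decreases from $1$ to $0$ over a time interval of length $\varepsilon$. Using $y$ as the variable,
$$\int_0^1\frac{dy}{1/a-1+\Lambda}=1.\tag{22}$$

*Upper bound.* For every integer $k\ge1$,
$$\Lambda-vky=v\sum_\ell(\ell-k)\pi_\ell f_\ell\le v\sum_{\ell>k}(\ell-k)\pi_\ell=(1-v)^k.\tag{23}$$
Let $\chi=\chi_{1-v}\le\chi_p$, and choose $k$ with $(1-v)^k\le y\le(1-v)^{k-1}$. At both ends of this interval, the affine function $vky+(1-v)^k$ agrees with the concave function $y(1-\chi\ln y)$. Hence $\Lambda\le y(1-\chi_p\ln y)$, and (22) gives $a\le\psi(\chi_p)$.

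*Lower bound.* Let $\varepsilon\le1/4$ and $t\in[t_j,t_{j+1})$. Since $f_\ell=0$ for $\ell<j$, the identities in (23) give
$$\Lambda=vjy+e^{-vj/\chi}-\mathcal E,\qquad\mathcal E=v\sum_{\ell>j}(\ell-j)\pi_\ell(1-f_\ell).$$
The minimum of $xy+e^{-x/\chi}$ over real $x$ is $y(\chi-\chi\ln\chi-\chi\ln y)$. Both $\chi$ and $\chi_p$ equal $1-\varepsilon/2+O(\varepsilon^2)$. So this minimum is $y(1-\chi_p\ln y)+O(\varepsilon^2)$, uniformly in $t$.

To bound $\mathcal E$, divide (4) by $t^\ell$. With $i=i(\tau)$ this gives
$$a\varepsilon\,\pi_\ell(1-f_\ell)=\int_p^tS(\tau)\binom{\ell-1}{i-1}\Bigl(\frac\tau t\Bigr)^i\Bigl(1-\frac\tau t\Bigr)^{\ell-i}d\tau.$$
We use $\ell-j\le2^{\ell-j}$ and $1-\tau/t\le s_i$. By Lemma 3(c) and $s_i\le1/4$,
$$\sum_{\ell\ge i}\binom{\ell-1}{i-1}(2s_i)^{\ell-i}=(1-2s_i)^{-i}\le e^{4is_i}\le e^3.$$
Also $\int_{t_i}^{t_{i+1}}S\le M_i(t_i)/t_i^i\le a\varepsilon^2/p$. Therefore
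$$\mathcal E\le\frac{e^3v\varepsilon}p\sum_{i\le j}2^{i-j}=O(\varepsilon^2).$$

Thus $\Lambda\ge y(1-\chi_p\ln y)-C\varepsilon^2$ for an absolute constant $C$. For small $\varepsilon$, equation (22) gives $1/a-C\varepsilon^2\le1/\psi(\chi_p)$, as required.

*The constant.* Let $g(y)=1/\alpha^*-1+y(1-\ln y)$, so that $g'=-\ln y$. Integration by parts gives
$$\int_0^1\frac{-y\ln y}{g^2}\,dy=-\frac1{g(1)}+\int_0^1\frac{dy}g=1-\alpha^*.$$
Implicit differentiation then yields $\psi'(1)=(\alpha^*)^2(1-\alpha^*)/D$. Since $\chi_p=1-\varepsilon/2+O(\varepsilon^2)$, the expansion follows. ∎

The quantity $p/(1-p)$ is the limiting number of samples per online item. By Theorem 7, the least such number for which $\alpha(p)\ge\alpha^*-\delta$ is $c/\delta+O(1)$ as $\delta\to0$. The bound $\alpha(p)\ge\alpha^*p$ of [1] shows that $\alpha^*/\delta$ suffices.

## Appendix A. Proof of Lemma 3

We use $n$, $v$ and $\Phi$ as in Lemma 2. By (7), $v\le2/3$.

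### A.1. Part (a)

Put $u=v/(1-v)\le2$. Lemma 2(a) and (b) give
$$\frac{n\delta_j}{H(t_j)}\le\frac1\Phi\left(nvu+\frac43\cdot\frac{nv}{1-(1-v)^n}\right).$$
The last fraction is at most $1+(n-1)v$, because $(1-v)^{-(n-1)}\ge1+(n-1)v$. So it suffices to show that
$$1+nv-4v+3nvu\le(1+u)^n.$$
Since $(1+u)^n\ge1+nu+\binom n2u^2$ and $u=v+vu$, this follows from
$$2nu\le4+\binom n2u(1+u).$$
For $n=1$ this is $u\le2$. For $n\ge2$, AM–GM gives $4+\binom n2u^2\ge4u\sqrt{\binom n2}\ge2nu$.

### A.2. Part (b)

By (4) and (6),
$$T_2\delta_2=p\Delta_1(t_2-\varepsilon)-p\Delta_1^2/2\le p(t_2-\varepsilon)^2/2.$$
So $\delta_2/t_2\le(1-v)^2/2\le1/8$ when $v\ge1/2$. When $v\le1/2$, Lemma 2(a) gives $\delta_2/t_2\le v^2(1-v)/(4/3-v^2)\le1/8$.

For $j\ge3$ it suffices to show that $\Phi\ge(n^2+3n+1)v^2$. Maximizing $v^3(1-v)^n$ over $v$ gives
$$\Phi\ge1+nv+C_nv^3,\qquad C_n=\frac{(n+3)^{n+3}}{81\,n^n}.$$

For $n=2$ we have $C_2>9.6$ and $v^{-2}\ge3/v-9/4$. Hence
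$$\Phi/v^2\ge5/v+9.6v-9/4\ge2\sqrt{48}-9/4>11.$$

For $n\ge3$, put $r=\sqrt{n(n+3)}$ and $\xi=rv$. Then $n\ge0.7r$ and
$$C_n=\frac{r^3}{81}\Bigl(1+\frac3n\Bigr)^{n+3/2}\ge\frac{e^3r^3}{81}>0.247\,r^3.$$
Using $\xi^{-2}\ge0.8/\xi-0.16$ and AM–GM, we obtain
$$\Phi/\xi^2\ge1.5/\xi+0.247\,\xi-0.16>1.057>\tfrac{19}{18}\ge1+r^{-2}.$$
Thus $\Phi\ge(r^2+1)v^2$, as needed.

### A.3. Part (c)

For $j\le3$ use $s_j\le s_2\le1/4$. For $j\ge4$, divide Lemma 2(c) by $t_j$ to get
$$t_j^{-j}-t_j^{-1}\le3nv(1-v)^n\le3\Bigl(1-\frac1j\Bigr)^j\le\frac3e\cdot\frac{2j}{2j+1}\le1.104-\frac{0.49}j.$$
The function $t^{-j}-t^{-1}$ decreases on $(0,1]$. At $t=1-3/(4j)$ it is at least
$$e^{3/4}\Bigl(1+\frac9{32j}\Bigr)-1-\frac3{4j-3}\ge1.116-\frac{0.34}j,$$
which exceeds the previous bound. Hence $t_j>1-3/(4j)$. ∎
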